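# The Exact Price of Ignoring Correlation in Thompson Sampling for Joint Bid/Daily Budget Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pay-per-click campaigns can be managed by learning their click curves with Gaussian Processes and splitting the daily budget with a knapsack solver. The Thompson Sampling algorithms of Nuara, Trovò, Gatti and Restelli use the correlation between bids when they update the model, but they sample every bid from its own marginal posterior. We ask how much wider such samples must be to compensate, and we answer exactly for every combinatorial constraint. Let $\ell$ be the largest number of possibly dependent arms that change along an edge of the polytope of superarms. Stretching the marginal samples about their means by a factor $\kappa$ guarantees optimism in expectation for all posteriors if and only if $\kappa\ge\ell$, and for all Gaussian posteriors if and only if $\kappa\ge\sqrt\ell$. For the unfactorized click model this gives a sharp transition. The Bayesian regret is $\tilde O(N\sqrt T)$ for $\kappa\ge\sqrt2$, while for every $\kappa<\sqrt2$, including the published $\kappa=1$, it can stay linear for a time exponential in the number $N$ of campaigns. For the factorized model no variance inflation works, but stretching the sampled number of clicks by $2$ does.

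## 1. Introduction

An advertiser who runs several pay-per-click campaigns must set a bid and a budget for each of them every day, and receives only one observation per campaign in return. Nuara et al. [1] address this scarcity with Gaussian Processes (GPs), so that an observation at one bid is informative about the others. Their algorithm, AdComB, passes upper confidence bounds or random samples to a knapsack solver. A sampling version performed best in their experiments and was the one deployed.

That version differs from Thompson Sampling (TS) in one respect. It draws from a one-dimensional posterior for each bid, rather than drawing a function from the GP. This looks harmless. Campaigns are independent and a superarm contains one arm per campaign, so *the sampled revenue of every feasible allocation has exactly its posterior law*. Only the dependence between competing allocations is lost. We study whether this loss matters and how much it costs to repair.

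### 1.1. Previous Results on Thompson Sampling with Correlated Arms

Bayesian regret bounds for TS with *joint* GP samples are given in [2, 3] and, for combinatorial semi-bandits, by Sandberg et al. [4]. Their proofs use that the chosen action has the posterior law of the optimal one, which is false for marginal samples. Takemura and Ito [5] analyze arm-wise sampling in linear semi-bandits. They obtain a frequentist bound after multiplying the standard deviations by a confidence radius that grows with the dimension and the horizon. For AdComB, high-probability $\tilde O(N\sqrt T)$ bounds without inflation are stated in [1, Theorems 2 and 4]. We show that these two bounds do not hold.

Among the negative results, Zhang and Combes [6] give fixed instances on which combinatorial TS has exponential regret, and they avoid this by boosting the variance in [7]. Like theirs, our lower bounds use an allocation that is tried only if many samples are favorable at once. Our instances, however, are drawn from the learner's own prior, where exact TS does well. Phan et al. [8] show that small inference errors can cause linear regret. Takeno and Iwazaki [9] show that exact GP-TS can have linear regret with polynomially small probability, whereas our failures have probability tending to one.

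### 1.2. Original Contributions

Our main result is a comparison inequality between dependent and independent weights in 0/1 linear optimization. Its constant is exact for every feasible set (Theorem 1). It has three consequences for learning.

- In the unfactorized model, doubling the posterior variance is sufficient, and no smaller factor is (Theorems 2 and 3).
- In the factorized model, every constant rescaling of the variance fails, and so does every inflation schedule. Doubling the deviation of the sampled *clicks* from their mean succeeds (Theorems 4 and 5).
- In general semi-bandits, $\sqrt\ell$ and $\ell$ are the exact worst-case thresholds for Gaussian and for bounded priors (Theorem 6). On a matroid, variance factor $2$ suffices for any rank and any kernel.

### 1.3. Structure of the Paper

Section 2 sets up the problem. Section 3 presents the inequality and the sampling rules, and Section 4 states the regret bounds. Section 5 describes the hard instances, and Section 6 lists open questions. All proofs are in Appendix A.

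## 2. Problem Formulation

### 2.1. Optimization Problem Formulation

We follow [1]. There are $N$ campaigns, a finite set $X$ of bids and a finite set $Y$ of budgets. Let $M=|X||Y|$ and $y_{\max}=\max Y$. A superarm $S$ assigns an arm $a_j=(x_j,y_j)$ to each campaign $C_j$. It belongs to the feasible set $\mathcal S_t$ of day $t$ if $\sum_jy_j\le\bar y_t$ and each bid and budget lies in a prescribed interval. Its revenue is
$$r(S)=\sum_j v_j\,n_j(a_j),$$
where $v_j$ is the value per click and $n_j$ is the expected number of clicks.

In the *unfactorized* model, $n_j$ is a GP on $X\times Y$. In the *factorized* model,
$$n_j(x,y)=\min\{n_j^{\mathsf{sat}}(x),\ y\,e_j^{\mathsf{sat}}(x)\},\tag{1}$$
where $n_j^{\mathsf{sat}}$ and $e_j^{\mathsf{sat}}$ are GPs on $X$.

### 2.2. Learning Problem Formulation

The GPs have arbitrary means and variances at most $1$. Each $v_j$ is Gaussian with variance $\psi_j^2\ge0$. All these objects are independent, and the learner knows their laws. Every day it observes each GP at the chosen input, with independent $\mathcal N(0,\lambda)$ noise, and each $v_j$, with independent $\mathcal N(0,\xi)$ noise. They therefore remain independent under the posterior. The pseudo-regret is
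$$\mathcal R_T=\sum_{t=1}^T\Big(\max_{S\in\mathcal S_t}r(S)-r(S_t)\Big).$$
The Bayesian regret $\mathbb E\mathcal R_T$ averages over the prior, the noise and the samples.

Let $\mathbb E_t$ denote expectation given the history before day $t$. A sampled revenue function $\hat r$ is *optimistic in expectation* if
$$\mathbb E_t\max_{S\in\mathcal S_t}r(S)\le\mathbb E_t\max_{S\in\mathcal S_t}\hat r(S).\tag{2}$$
Exact TS satisfies (2) with equality. Deriving regret bounds from such a property is standard; see [2] and the related notions in [10, 11]. Our task is to decide when marginal samples have it.

### 2.3. Previous Results on Related Comparison Problems

The *correlation gap* [12] compares the expected optimum under dependent and independent nonnegative weights. It is at most $e/(e-1)$ for matroids, and exchange arguments also bound it for matchings [13]. This factor multiplies the whole optimum, so the error it allows does not vanish as the posterior concentrates. We need a factor that multiplies only the fluctuations.

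For Gaussian weights, the Sudakov–Fernique inequality with nonzero means [14] gives such a factor: the square root of the largest Hamming distance between two superarms. Applied one campaign at a time, it already shows that $\sqrt2$ suffices for (2) in the unfactorized model. For a matroid of rank $m$ it gives up to $\sqrt{2m}$, and it does not cover the non-Gaussian law (1). Theorem 1 replaces the diameter by the longest edge, covers all distributions, and is tight for each feasible set.

## 3. Proposed Method

### 3.1. The Comparison Inequality

Consider $d$ arms partitioned into *blocks*, and a family $\mathcal S\subseteq\{0,1\}^d$ with at least two members. We identify sets with their indicator vectors and write $h(z)=\max_{S\in\mathcal S}\langle z,S\rangle$.

**Definition 1 (Edge Length).** The edge length $\ell=\ell(\mathcal S)$ is the maximum of $|(V\triangle W)\cap B|$ over the edges $\{V,W\}$ of the polytope $\operatorname{conv}\mathcal S$ and the blocks $B$.

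Call a random vector $f\in\mathbb R^d$ *admissible* if it is integrable and its blocks are independent. Dependence inside a block is unrestricted, and there may be a single block. Let $\mu=\mathbb Ef$, and let $f'$ have independent coordinates with the same marginals as $f$.

**Theorem 1.** *Fix $\mathcal S$, the blocks and $\kappa\ge0$. The inequality*
$$\mathbb E\,h(f)\le\mathbb E\,h\big(\mu+\kappa(f'-\mu)\big)\tag{3}$$
*holds for all admissible $f$ if and only if $\kappa\ge\ell$. It holds for all admissible Gaussian $f$ if and only if $\kappa\ge\sqrt\ell$.*

In the advertising problem the blocks are the campaigns, so $\ell\le2$ however the budget couples them. Adjacent bases of a matroid differ by one exchange [15], so there $\ell\le2$ even when all the arms are dependent.

### 3.2. Sampling Subroutines

We keep the Update and Optimize subroutines of [1]. Every variant below draws $\hat v_j$ from its posterior and pulls a maximizer of $\hat r(S)=\sum_j\hat v_j\hat n_j(a_j)$. The letters $Z,Z'$ denote fresh independent standard normals, and we omit the day index.

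**AdComB-U-TS($\kappa$).** With posterior mean $\hat\mu_j$ and standard deviation $\hat\sigma_j$, set
$$\hat n_j(a)=\hat\mu_j(a)+\kappa\,\hat\sigma_j(a)Z_{j,a}.$$

**AdComB-F-TS($\kappa$).** Let $(\hat\mu_j,\hat\sigma_j)$ and $(\hat\eta_j,\hat s_j)$ be the posterior means and standard deviations of $n_j^{\mathsf{sat}}$ and $e_j^{\mathsf{sat}}$. Set $\hat n_j=g_j^\kappa$, where
$$g^\kappa_j(x,y)=\min\big\{\hat\mu_j(x)+\kappa\hat\sigma_j(x)Z_{j,x},\ \ y\,(\hat\eta_j(x)+\kappa\hat s_j(x)Z'_{j,x})\big\}.$$

For $\kappa=1$ these are the algorithms of [1], whose one-dimensional draws we read as independent. We also allow a deterministic schedule $\kappa_t$. The next rule is new.

**AdComB-F-DTS (doubled TS).** Set $\hat n_j=2g_j^1-\bar n_j$, where $\bar n_j=\mathbb E_tn_j$.

The mean has a closed form [16]. Put $\omega^2=\hat\sigma_j^2+y^2\hat s_j^2$ and $u=(y\hat\eta_j-\hat\mu_j)/\omega$. Then
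$$\bar n_j=\hat\mu_j\Phi(u)+y\hat\eta_j\Phi(-u)-\omega\,\Phi'(u),$$
where $\Phi$ is the standard normal distribution function. If $\omega=0$, then $\bar n_j=\min\{\hat\mu_j,y\hat\eta_j\}$. The repair thus costs $O(1)$ operations per arm.

## 4. Regret Analysis

The Maximum Information Gain $\gamma_T(f)$ of a GP $f$ is the maximum of $\frac12\log\det(I+\mathbf K/\lambda)$ over the Gram matrices $\mathbf K$ of $T$ inputs, with repetitions allowed. It is polylogarithmic in $T$ for the squared exponential kernel [17]. We write
$$c_\lambda=\frac1{\log(1+1/\lambda)},\qquad v_{\max}^2=\max_j\mathbb Ev_j^2,\qquad n_{\max}=\max_j\mathbb E\max_a|n_j(a)|.$$
The cost of learning the values per click is
$$\mathcal V_T=n_{\max}\sum_{j:\,\psi_j>0}\big(\psi_j+2\sqrt{\xi T}\big).$$

The lower bounds use *simple instances of size $N$*. Such an instance has three bids, known values per click, one campaign with a known click function, and $N$ campaigns whose GPs have unit-variance squared exponential kernels.

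### 4.1. Unfactorized Model

**Theorem 2.** *For $\kappa\ge\sqrt2$, AdComB-U-TS($\kappa$) satisfies*
$$\mathbb E\mathcal R_T\le2\kappa\,v_{\max}\sqrt{c_\lambda TN\log(eM)\sum_j\gamma_T(n_j)}+\mathcal V_T.$$

**Theorem 3.** *For every $0\le\kappa<\sqrt2$ there is $c>0$ with the following property. For every $N$ there is a simple instance of size $N$ on which AdComB-U-TS($\kappa$) satisfies, for all $T$,*
$$\mathbb P\big(\mathcal R_T\ge cN(T-1)\big)\ge1-6Te^{-cN}.\tag{4}$$
*The kernel and the noise variance depend only on $\kappa$.*

### 4.2. Factorized Model

Here inflation can make the samples more pessimistic, because widening two independent variables lowers the mean of their minimum.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\kappa_1,\dots,\kappa_T$ lie all in $[1,\infty)$ or all in $[0,1]$. For every $N$ there is a simple instance of size $N$ on which AdComB-F-TS($\kappa_t$) satisfies (4). The kernel and the noise variance do not depend on $N$, $T$ or the schedule.*

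**Theorem 5.** *AdComB-F-DTS satisfies*
$$\mathbb E\mathcal R_T\le8\,v_{\max}\sqrt{c_\lambda TN\log(2e|X|)\sum_j\big[\gamma_T(n_j^{\mathsf{sat}})+y_{\max}^2\gamma_T(e_j^{\mathsf{sat}})\big]}+\mathcal V_T.$$

Take $\kappa=1$ and $N=\lceil c^{-1}\log(6T^2)\rceil$ in Theorems 3 and 4. Both published sampling algorithms then have regret $\Omega(T\log T)$ with probability at least $1-1/T$. On the same instances the repaired algorithms have Bayesian regret $\tilde O(\sqrt T)$.

The rates of [1, Theorems 2 and 4] therefore fail even with known values per click. Their proofs bound $\sum_t\max_a\hat\sigma^2_{j,t-1}(a)$ through the information gain, which controls only the variances of the *pulled* arms. In the upper-confidence proofs of [1], the maximum can be replaced by the pulled arm. In the sampling proofs it cannot, because the variance of the optimal arm also appears.

### 4.3. General Semi-Bandits

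Now let the expected payoffs of $d$ arms form an admissible vector $f$. Superarms contain at most $m$ arms, each $\mathcal S_t$ has edge length at most $\ell\ge1$, and each pulled arm is observed with independent $\mathcal N(0,\lambda)$ noise. *Marginal TS($\kappa$)* pulls the best superarm for the weights $\mu+\kappa(f'-\mu)$, where $\mu$ and $f'$ refer to the current posterior.

**Theorem 6.** *Marginal TS($\kappa$) has the following guarantees.*

*(a) If $f$ is Gaussian with variances at most $1$ and $\kappa\ge\sqrt\ell$, then*
$$\mathbb E\mathcal R_T\le2\kappa\sqrt{m(m+\lambda)T\,\gamma_{mT}(f)\log(ed)}.$$

*(b) If $f\in[-1,1]^d$ and $\kappa\ge\ell$, then*
$$\mathbb E\mathcal R_T\le\kappa\Big(2d+4+4\sqrt{2\lambda mdT\log(dT^2)}\Big).$$

*(c) In either setting, fix $\ell$ and any $\kappa\ge0$ below the stated threshold. There is $c>0$ such that, for every $N$, some instance with $d=(\ell+1)N$ satisfies $\mathbb P(\mathcal R_T\ge cNT)\ge1-(T+1)e^{-cN}$ for all $T$.*

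For matroids and $\kappa=\sqrt2$, part (a) matches the worst-case order proved for joint sampling in [4], with $\log d$ in place of $\log(dT^2)$.

## 5. The Hard Instances

Fix $K\ge\max\{1,\kappa_1,\dots,\kappa_T\}$ and put $L=6K\sqrt N$. The bids $x_-<x_0<x_+$ are equally spaced, $Y=\{\frac12,1,\frac32,\dots,N\}$, and all values per click equal $1$. The *small* campaigns $C_1,\dots,C_N$ have budgets in $[\frac12,1]$, and the known campaign $C_0$ has budget in $[\frac N2,N]$.

The spending plan is $\bar y_1=N$ and $\bar y_t=\frac32N$ for $t\ge2$. On day 1 every budget is thus minimal. Afterwards, $C_0$ can receive $N$ only if every small campaign receives $\frac12$. Remark 1 in the appendix treats a constant plan.

**The known campaign.** For a parameter $\tau>0$, let $w=2\tau N^2-\tau N$. The clicks of $C_0$ follow (1), with $(n^{\mathsf{sat}},e^{\mathsf{sat}})=(w,2w/N)$ at $x_-$ and $(2\tau N^2,2\tau N)$ at the other two bids. Its best revenue is $w+\tau N$ at budget $N$, and $w$ at every smaller allowed budget.

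**The small campaigns.** We use three choices of prior means.

| Instance | GP | mean at $x_0$ | mean at $x_\pm$ |
|---|---|---|---|
| U | $n_j(\cdot,\frac12)$ | $3L$ | $2L$ |
| U | $n_j(\cdot,1)$ | $3L$ | $4L$ |
| F0 and F1 | $n_j^{\mathsf{sat}}$ | $3L$ | $4L$ |
| F0 | $e_j^{\mathsf{sat}}$ | $8L$ | $5L$ |
| F1 | $e_j^{\mathsf{sat}}$ | $8L$ | $4L$ |

At the low budget a small campaign plays $x_0$. Observing $x_0$ makes the two outer bids *negatively* correlated, although the kernel is positive. Independent samples then underestimate the better outer bid by a constant amount on average. Summed over $N$ campaigns, this bias dominates the sampling noise, and the budget never leaves $C_0$.

## 6. Conclusions and Future Works

Correct marginals for every allocation do not make a sampler explore enough. The stretch needed to compensate is determined by the edges of the feasible polytope. When the payoff is a nonlinear function of several GPs, it matters whether the stretch is applied to the payoff or to the GPs.

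Our upper bounds hold in expectation under the prior, and we report no experiments. The exponents in the lower bounds are small, so they do not predict a failure at the scale of the deployment in [1]. The prior means of the small campaigns are also not monotone in the bid, a property that [1] uses as motivation but does not assume in its theorems. It remains open whether monotone click curves change the thresholds, and whether the factor $2$ in AdComB-F-DTS can be lowered for the particular law (1).

## Appendix A. Proofs

We use four standard facts.

- **(G1)** A standard normal satisfies $\mathbb P(|Z|\ge u)\le e^{-u^2/2}$. A union bound and integration give $\mathbb E\max_{i\le k}Z_i^2\le2\log(ek)$.
- **(G2)** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ or more with probability at most $e^{-u^2/(2\Lambda^2)}$.
- **(G3)** If $W_s$ is Gaussian with fixed mean and covariance $\Sigma_s$, then $\frac d{ds}\mathbb EF(W_s)=\frac12\mathbb E\operatorname{tr}(\dot\Sigma_s\nabla^2F(W_s))$ for smooth $F$ with bounded derivatives. For nonsingular $\Sigma_s$ this extends to Lipschitz $F$, with the Hessian taken as a distribution.
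- **(G4)** For a GP $f$ with variances at most $1$ and any sequence of pulled inputs, $\sum_{t\le T}\hat\sigma_{t-1}^2(a_t)\le2c_\lambda\gamma_T(f)$ [17, Lemmas 5.3 and 5.4].

### A.1. The Comparison Inequality

Write $\mathbf 1_i$ for the $i$-th unit vector.

**Lemma 1.** *Let $\kappa\ge\ell$ and $z\in\mathbb R^d$, and let $u$ be supported on one block $B$. Then*
$$\kappa\,[h(z+u)-h(z)]\le\sum_{i\in B}\big[h(z+\kappa u_i\mathbf 1_i)-h(z)\big].$$

*Proof.* Let $V,W\in\mathcal S$ be optimal for $z$ and $z+u$, respectively. Both are vertices of $P=\operatorname{conv}\mathcal S$. The edges at a vertex generate its cone of feasible directions, so
$$W-V=\sum_k\alpha_k(V^k-V),\qquad\alpha_k\ge0,$$
where the $V^k$ are the neighbors of $V$. Put $D_k=V^k\triangle V$. The $i$-th coordinate of $V^k-V$ equals $1-2V_i$ if $i\in D_k$ and $0$ otherwise. No cancellation can occur, and hence
$$\sum_{k:\,i\in D_k}\alpha_k=|W_i-V_i|\le1.$$
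Therefore $W^{(i)}=V+\sum_{k:\,i\in D_k}\alpha_k(V^k-V)$ is a convex combination of vertices of $P$, and its $i$-th coordinate is $W_i$. Evaluating the objective at this point gives
$$h(z+\kappa u_i\mathbf 1_i)-h(z)\ge\sum_{k:\,i\in D_k}\alpha_k\langle z,V^k-V\rangle+\kappa u_iW_i.$$
Sum over $i\in B$. The index $k$ appears $|D_k\cap B|\le\kappa$ times, and $\langle z,V^k-V\rangle\le0$ by the optimality of $V$. The sum is thus at least
$$\kappa\langle z,W-V\rangle+\kappa\langle u,W\rangle=\kappa\,[h(z+u)-h(z)].\qquad\square$$

*Proof of Theorem 1.* Let $\Delta=f-\mu$ and $\Delta'=f'-\mu$, taken independent of each other.

**Sufficiency of $\kappa\ge\ell$.** Replace $\Delta$ by $\kappa\Delta'$ one block at a time, conditioning on the other blocks. By independence of the blocks, it suffices to prove
$$\mathbb Eh(z_0+\Delta)\le\mathbb Eh(z_0+\kappa\Delta')$$
for fixed $z_0$, when $\Delta$ and $\Delta'$ are supported on one block.

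Apply Lemma 1 with $z=z_0+\kappa\Delta'$ and $u=\Delta-\Delta'$. The vector $z+\kappa u_i\mathbf 1_i$ is obtained from $z$ by replacing $\Delta_i'$ with $\Delta_i$, so it has the same law as $z$. The right-hand side of the lemma therefore has mean zero, which gives
$$\mathbb Eh\big(z_0+\Delta+(\kappa-1)\Delta'\big)\le\mathbb Eh(z_0+\kappa\Delta').$$
The function $h$ is convex, and $\Delta'$ is centered and independent of $\Delta$. By Jensen's inequality, the left-hand side is at least $\mathbb Eh(z_0+\Delta)$.

**Sufficiency of $\kappa\ge\sqrt\ell$ for Gaussians.** Let $F(z)=\mathbb Eh(z+\delta Z)$, where $Z$ is a standard Gaussian vector and $\delta>0$. This function is smooth and convex. By averaging, it satisfies Lemma 1 with parameter $\ell$. Expand that inequality at $u=0$. The first-order terms cancel, and the second-order terms give, for $H=\nabla^2F(z)$,
$$u^\top Hu\le\ell\sum_iH_{ii}u_i^2$$
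whenever $u$ is supported on one block.

The covariance $\Sigma$ of $f$ is a sum of matrices $uu^\top$ with $u$ of this kind, and $H_{ii}\ge0$. Hence $\operatorname{tr}(H\Sigma)\le\kappa^2\operatorname{tr}(H\operatorname{diag}\Sigma)$. Apply (G3) along $\Sigma_s=(1-s)\Sigma+s\kappa^2\operatorname{diag}\Sigma$, and let $\delta\to0$.

**Necessity.** Below either threshold there are a centered variable $\zeta$, with independent copies $\zeta_i$, and a number $b\ge0$ such that
$$\mathbb E(\ell\zeta-b)^+>\mathbb E\big(\kappa(\zeta_1+\dots+\zeta_\ell)-b\big)^+.\tag{5}$$
If $\kappa<\sqrt\ell$, take $\zeta$ standard normal and $b=0$. If $\kappa<\ell$, take $\zeta=\mathrm{Bernoulli}(p)-p$ and $b=\kappa$, with $p$ small. The left-hand side is then $p(\ell-\kappa)+O(p^2)$. The right-hand side is $O(p^2)$, since its integrand vanishes unless at least two of the Bernoulli variables equal $1$.

Choose an edge $\{V,W\}$ and a block $B$ attaining $\ell$, and an index $i_0\in V\triangle W$. Choose $z_0$ whose maximizers in $\mathcal S$ are exactly $V$ and $W$. Put
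$$\mu=\Lambda z_0-b\,(W_{i_0}-V_{i_0})\mathbf 1_{i_0}.$$
For any centered integrable $\Delta$, dominated convergence gives
$$\mathbb Eh(\mu+\Delta)-\langle\mu,V\rangle\longrightarrow\mathbb E\big(\langle\Delta,W-V\rangle-b\big)^+\qquad(\Lambda\to\infty).$$
Set $\Delta_i=(W_i-V_i)\zeta$ on $B$ and $\Delta_i=0$ elsewhere. The limits for $\Delta$ and for $\kappa\Delta'$ are the two sides of (5). Thus (3) fails for large $\Lambda$. $\square$

### A.2. Upper Bounds for AdComB

Let $\bar r=\mathbb E_tr$. Given the history, $S_t$ is independent of $r$. So (2) implies
$$\mathbb E\mathcal R_T\le\sum_t\mathbb E\big[\hat r(S_t)-\bar r(S_t)\big].\tag{6}$$
With $\bar v_j=\mathbb E_tv_j$ and $\bar n_j=\mathbb E_tn_j$, the contribution of $C_j$ is
$$\hat v_j\,(\hat n_j-\bar n_j)(a_{j,t})+(\hat v_j-\bar v_j)\,\bar n_j(a_{j,t}).$$
The posterior standard deviation of $v_j$ is deterministic. It equals $\psi_j$ on day 1 and is at most $\min\{\psi_j,\sqrt{\xi/(t-1)}\}$ on day $t\ge2$. Also, $\mathbb E\max_a|\bar n_j(a)|\le n_{\max}$ by Jensen's inequality. The second terms therefore total at most $\mathcal V_T$ in expectation, and
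$$\mathbb E\mathcal R_T\le\mathcal V_T+\mathbb E\sum_{t,j}|\hat v_j|\,\big|(\hat n_j-\bar n_j)(a_{j,t})\big|.\tag{7}$$

Given the history, the vectors $v$ and $\hat v$ have the same law, and each is independent of the corresponding click functions. It therefore suffices to verify (2) with both equal to one fixed vector.

*Proof of Theorem 2.* For fixed $v$, the posterior of $(v_jn_j(a))_{j,a}$ is Gaussian with independent blocks, and $\ell\le2$. Theorem 1 gives (2).

In (7) we have $|(\hat n_j-\bar n_j)(a_{j,t})|\le\kappa\,\hat\sigma_j(a_{j,t})\max_a|Z_{j,a}|$. Moreover, $\hat v_j$ is independent of these normals and $\mathbb E\hat v_j^2=\mathbb Ev_j^2$. As in [3], we apply Cauchy–Schwarz. By (G1) and (G4), the sum in (7) is at most
$$\kappa\sqrt{TNv_{\max}^2\cdot2\log(eM)}\ \sqrt{2c_\lambda\textstyle\sum_j\gamma_T(n_j)}.\qquad\square$$

*Proof of Theorem 5.* Fix the history and $v$, and replace $n_j$ by $\hat n_j$ one campaign at a time. With the other campaigns frozen, the optimum is $\max_xQ_x(n_j)$, where
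$$Q_x(g)=\max_y\,[\,o(x,y)+v_j\,g(x,y)\,].$$
Here $(x,y)$ ranges over the arms of $C_j$ that occur in a feasible superarm, and $o(x,y)$ is the best compatible revenue of the other campaigns.

Each $Q_x$ is convex, and $g_j^1=\frac12(\hat n_j+\bar n_j)$. Convexity and Jensen's inequality give
$$Q_x(\hat n_j)\ge2Q_x(g_j^1)-Q_x(\bar n_j)\ge2Q_x(g_j^1)-\mathbb EQ_x(n_j).$$
The variables $Q_x(g_j^1)$ are independent across $x$, and each has the law of $Q_x(n_j)$. Apply Theorem 1 to the family of singletons $\{x\}$, for which $\ell\le2$. This yields $\mathbb E\max_xQ_x(n_j)\le\mathbb E\max_xQ_x(\hat n_j)$, and (2) follows.

Let $Z^*$ be the largest absolute value among the $2|X|$ normals drawn for $C_j$, and let $\omega$ be as in Section 3.2. Then $g_j^1$ is within $\omega Z^*$ of $\min\{\hat\mu_j,y\hat\eta_j\}$. Its mean $\bar n_j$ is within $\mathbb E(\hat\sigma_j^2Z^2+y^2\hat s_j^2Z'^2)^{1/2}\le\omega$ of the same number. Hence
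$$|\hat n_j-\bar n_j|=2|g^1_j-\bar n_j|\le2\omega(1+Z^*).$$
By (G1), $\mathbb E(1+Z^*)^2\le8\log(2e|X|)$. By (G4), the values of $\omega^2$ at the pulled arms of $C_j$ sum to at most $2c_\lambda[\gamma_T(n_j^{\mathsf{sat}})+y_{\max}^2\gamma_T(e_j^{\mathsf{sat}})]$. Cauchy–Schwarz in (7) gives the claim. $\square$

### A.3. Lower Bounds for AdComB

A small campaign is described by six GP values. Call such a vector, true or sampled, *regular* if every coordinate differs from its prior mean by less than $L/3$.

In instance U, let $A_0$ and $A_\pm$ be the deviations from the prior mean at $(x_0,\frac12)$ and $(x_\pm,1)$. In F0 and F1, let $A$ and $B$ be the deviations of $n^{\mathsf{sat}}$ and $e^{\mathsf{sat}}$, indexed by the bid. For every vector, regular or not, define
$$G=\begin{cases}\max\{A_-,A_+\}-A_0&\text{in U and F0},\\[2pt] \max\big\{\min\{A_-,B_-\},\,\min\{A_+,B_+\}\big\}-A_0&\text{in F1}.\end{cases}$$

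For a regular vector, the table in Section 5 gives the following.

- At budget $\frac12$, the bid $x_0$ earns $3L+A_0>8L/3$, and the outer bids earn less than $8L/3$.
- At budget $1$, the outer bids earn more than $11L/3$, while $x_0$ earns less than $10L/3$ at either budget.
- Raising the budget from $\frac12$ to $1$ increases the best revenue by exactly $L+G>0$.

Let $S^\circ$ give budget $N$ and a best bid to $C_0$, and $(x_0,\frac12)$ to every small campaign. Suppose that $t\ge2$ and all $N$ vectors are regular. Then $S^\circ$ is best among the superarms that give $N$ to $C_0$. The best of the remaining superarms exceeds its revenue by
$$\sum_{j=1}^N(L+G_j-\tau).\tag{8}$$

Define the *frozen process* as the one in which every small campaign pulls $(x_0,\frac12)$ every day, whatever the samples are. Write $G$ for the value at the true vector, and $\hat G_t$ for the value at the day-$t$ sample of this process.

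**Lemma 2.** *Let $\bar\kappa_t=\max\{1,\kappa_t\}$ and $\varepsilon\in(0,1]$. Suppose that $\mathbb E\hat G_t\le\mathbb EG-\varepsilon\bar\kappa_t$ for $2\le t\le T$. Then, with $\tau=L+\mathbb EG-\varepsilon/2$,*
$$\mathbb P\big(\mathcal R_T\ge\varepsilon N(T-1)/4\big)\ge1-6Te^{-\varepsilon^2N/128}.$$

*Proof.* We have $\tau>0$, because $L\ge6$ and $\mathbb EG\ge-1/\sqrt\pi$.

In the frozen process the small campaigns are independent. Their sampled deviations are, unconditionally, jointly Gaussian and centered. A coordinate with posterior variance $\sigma^2$ has total variance $(1-\sigma^2)+\kappa_t^2\sigma^2\le\bar\kappa_t^2\le K^2$. By (G1), the probability that some true or sampled vector is irregular is at most
$$6N(T+1)e^{-2N}\le5Te^{-N}.$$

The map $G$ is $2$-Lipschitz for the maximum norm. Thus $\sum_j\hat G_{j,t}$ is a $2\bar\kappa_t\sqrt N$-Lipschitz function of a standard Gaussian vector, and $\sum_jG_j$ is a $2\sqrt N$-Lipschitz one. By (G2), for $t\ge2$,
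$$\mathbb P\Big(\sum_j(L+\hat G_{j,t}-\tau)\ge0\Big)\le e^{-\varepsilon^2N/32},$$
$$\mathbb P\Big(\sum_j(L+G_j-\tau)\le\frac{\varepsilon N}4\Big)\le e^{-\varepsilon^2N/128}.$$

Run the algorithm and the frozen process with the same truth, noise and normals. Outside the events above, induction on $t$ using (8) shows that the small campaigns pull the same arms in both, and that the algorithm pulls $S^\circ$ from day 2 on. By (8) applied to the true vectors, it loses at least $\varepsilon N/4$ on each of these days. $\square$

Let $\alpha$ be the kernel value between adjacent bids. In U, let $\beta$ be its value between adjacent budgets; any $\alpha,\beta\in(0,1)$ can be obtained by choosing the length-scale and the bid spacing. In F0 and F1, put $\beta=1$. The squared exponential kernel gives
$$\operatorname{Cov}(A_\pm,A_0)=\alpha\beta,\qquad\operatorname{Cov}(A_-,A_+)=\alpha^4.$$
On day $t$ of the frozen process, $A_-$ and $A_+$ have a common posterior mean, whose variance is
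$$q_t=\alpha^2\beta^2\,\frac{t-1}{t-1+\lambda}.$$
Each has posterior variance $1-q_t$. In F0 and F1, the same holds independently for $B$.

*Proof of Theorem 3.* Use instance U with $K=\sqrt2$. From $\max\{a,a'\}=\frac12(a+a'+|a-a'|)$ we get
$$\mathbb EG=\sqrt{\frac{1-\alpha^4}\pi},\qquad\mathbb E\hat G_t=\kappa_t\sqrt{\frac{1-q_t}\pi}.\tag{9}$$
Since $\kappa^2<2$, we can choose $\alpha<1$ with $\kappa^2<1+\alpha^2$, that is, $\kappa^2(1-\alpha^2)<1-\alpha^4$. Next choose $\beta$ close enough to $1$ and $\lambda$ small enough that $\kappa^2(1-q_2)<1-\alpha^4$. The sequence $q_t$ is increasing, so Lemma 2 applies with an $\varepsilon$ that depends only on $\kappa$. $\square$

*Proof of Theorem 4.* Take $\alpha^2=1/8$ and $\lambda=1$, so that $q_t\in[\frac1{16},\frac18]$ for $t\ge2$.

**Case 1: all $\kappa_t\le1$.** Use F0. Equation (9) holds, and $1-q_t\le\frac{15}{16}<\frac{63}{64}=1-\alpha^4$. Lemma 2 applies with an absolute $\varepsilon$.

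**Case 2: all $\kappa_t\ge1$.** Use F1. Let $(A_-,A_+)$ and $(B_-,B_+)$ be independent pairs of standard normals, each with correlation $\rho$, and define
$$\phi(\rho)=\mathbb E\max\big\{\min\{A_-,B_-\},\,\min\{A_+,B_+\}\big\}.$$
The identity $\max\{a,a'\}=a+a'-\min\{a,a'\}$ and symmetry give
$$\phi(\rho)=\mathbb E\max\{A_-,A_+,B_-,B_+\}-2/\sqrt\pi.$$
The expected maximum of four independent standard normals is $6\pi^{-3/2}\arctan\sqrt2<1.03$. Hence $\phi(0)<-0.09$.

The mixed derivative of the maximum in $A_-$ and $A_+$ is $-\delta(A_+-A_-)\,\mathbb 1\{A_+>\max(B_-,B_+)\}$, where $\delta$ is the Dirac mass. The difference $A_+-A_-$ is independent of $\bar A=\frac12(A_-+A_+)$ and has density $1/\sqrt{4\pi(1-\rho)}$ at $0$. Adding the equal term for $B$, (G3) yields
$$\phi'(\rho)=-\frac{\mathbb P(\bar A>B_-,\ \bar A>B_+)}{\sqrt{\pi(1-\rho)}}.$$
The variables $\bar A-B_\pm$ are centered, jointly Gaussian and positively correlated, so this probability lies in $[\frac14,\frac12]$. It follows that $-\frac13\le\phi'\le-\frac18$ on $[0,\frac18]$. In particular,
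$$\mathbb EG=\phi(1/64)\ge\phi(0)-\frac1{192}.$$

For $t\ge2$, each sampled outer pair has covariance $q_t$ and variances
$$s^2=q_t+\kappa_t^2(1-q_t)\ge\max\{1,\tfrac78\kappa_t^2\}.$$
Using $1/s\ge1-(s-1)$, we obtain
$$\mathbb E\hat G_t=s\,\phi(q_t/s^2)\le s\,\phi(0)-\frac1{128s}\le\phi(0)-\frac1{128}-0.08(s-1).$$
Thus $\mathbb EG-\mathbb E\hat G_t\ge\frac1{384}+0.08(s-1)\ge\frac s{384}\ge\frac{\kappa_t}{420}$. Lemma 2 applies with $\varepsilon=1/420$. $\square$

**Remark 1 (constant spending plan).** Let $\bar y_t=\frac32N$ on day 1 as well, and take $\xi=0$ and $v_0\sim\mathcal N(1,\tau^{-2})$. Consider the event that $|v_0-1|\tau\le\varepsilon/8$ and that the first sample satisfies $\hat v_0\tau\ge\tau+4$. It is independent of the frozen process, and its probability is positive and depends only on $\varepsilon$.

We have $\mathbb E\hat G_1=\kappa_1/\sqrt\pi<1$ in U and F0, and $\mathbb E\hat G_1=\kappa_1\phi(0)$ in F1. On this event, (G2) therefore keeps the algorithm at $S^\circ$ on day 1, except with probability $e^{-\Omega(N)}$. From day 2 on, $v_0$ is known and the margins in Lemma 2 shrink by at most $\varepsilon/8$. For large $N$ the regret is thus $\Omega(NT)$, with constant probability, for exponentially many days.

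### A.4. General Semi-Bandits

*Proof of Theorem 6.* The likelihood factorizes over the blocks, so the posterior stays admissible. In (a) and (b), Theorem 1 and (6) give
$$\mathbb E\mathcal R_T\le\kappa\sum_t\mathbb E\sum_{i\in S_t}(f'_{t,i}-\mu_{t,i})=\kappa\sum_t\mathbb E\sum_{i\in S_t}(f'_{t,i}-f_i).\tag{10}$$

(a) We bound the variances as in [4]. Let $\Sigma_t$ be the posterior covariance of the arms in $S_t$. Its eigenvalues lie in $[0,m]$, so
$$\operatorname{tr}\Sigma_t\le(m+\lambda)\log\det(I+\Sigma_t/\lambda).$$
By the Schur complement formula, these log-determinants sum to at most $2\gamma_{mT}(f)$. Cauchy–Schwarz and (G1) bound the middle expression in (10) by
$$\kappa\sqrt{2mT\log(ed)}\,\sqrt{2(m+\lambda)\gamma_{mT}(f)}.$$

(b) Let $I_{t,i}=[-1,1]$ if arm $i$ has not been pulled before day $t$. After $k\ge1$ pulls, let $I_{t,i}$ be the interval of half-width $\sqrt{2\lambda\log(dT^2)/k}$ around the empirical mean. By (G1) and a union bound over $k$, $\mathbb P(f_i\notin I_{t,i})\le1/(dT)$. The same bound holds for $f'_{t,i}$, which has the same conditional law.

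The terms of (10) in which either value misses its interval contribute at most $4\kappa$. Every other term is bounded by the length of its interval. There are at most $mT$ pulls, so these lengths total at most $2d+4\sqrt{2\lambda mdT\log(dT^2)}$.

(c) Take $\zeta$ and $b$ from (5), and let $\tau$ lie strictly between its two sides. Form $N$ blocks of $\ell$ arms. All arms of block $j$ have expected payoff $\zeta^{(j)}-b/\ell$, where the $\zeta^{(j)}$ are independent copies of $\zeta$. Add $N$ singleton blocks with known payoff $\tau$. In the Bernoulli case, all payoffs lie in $[-1,1]$ for small $p$.

A superarm is either the set of all known arms or any union of unknown blocks. The edge length is $\ell$. As long as only the known arms are pulled, the posterior equals the prior. The best true union is then worth a sum of $N$ independent copies of the left integrand in (5). The best sampled union is worth such a sum for the right integrand.

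Both integrands are sub-Gaussian. By Chernoff's bound, for some $c>0$, the true sum is below $(\tau+c)N$ with probability at most $e^{-cN}$, and on each day the sampled sum reaches $\tau N$ with probability at most $e^{-cN}$. A union bound over the $T$ days completes the proof. $\square$
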